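# On Two-Pass Subset Selection by MCMC Sampling: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ points in $\mathbb R^d$, subset selection asks for a few of them whose span fits the data almost as well as the best $k$-dimensional subspace. Deshpande and Pratap gave a two-pass MCMC algorithm that selects $O(k\log k/\epsilon)$ points with expected squared error at most $1+\epsilon$ times the optimum. Their analysis compares the algorithm with exact adaptive sampling in total variation distance.

We give a short, self-contained proof that needs no such comparison. A pointwise lower bound on the distribution of the random walk, followed by one variance calculation, gives a linear recurrence for the expected error. The proof also shows that $k+1$ steps per walk suffice for every $\epsilon$. For the first pass, we replace a rapid-mixing theorem by an elementary exact sampler whose memory does not depend on $n$.

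## 1 Introduction

Subspace approximation seeks a low-dimensional subspace close to a large collection of points. For a dataset $\mathcal X$ of $n$ points in $\mathbb R^d$ and a set $S\subseteq\mathbb R^d$, write
$$\operatorname{err}(S)=\sum_{x\in\mathcal X}d(x,\operatorname{span}S)^2 ,$$
and let $\mathrm{OPT}$ be the least error of a $k$-dimensional subspace. In subset selection we want a small $S\subseteq\mathcal X$ with error close to $\mathrm{OPT}$.

A standard method picks $k$ points by volume sampling and then runs several rounds of adaptive sampling [9, 10]. Each round draws points in proportion to their squared distances from the current span, and so needs a new pass over the data. Deshpande and Pratap [6] replace these draws by Metropolis walks, whose proposals can all be collected in a single pass. Their main result [6, Theorem 6] is a $(1+\epsilon)$ approximation in two passes.

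Their proof bounds the total variation distance between a walk and an adaptive draw, using [3]. This bound deteriorates as the error falls. They therefore distinguish small from large errors, and carry an indicator for this distinction through an induction comparing the two processes. They then invoke the multi-round analysis of adaptive sampling [10]. The first pass uses the mixing theorem for strongly Rayleigh distributions [1], or alternatively volume-preserving embeddings [16].

### 1.1 Our results

We analyse the same algorithm without any of these ingredients. Let $S_0$ be the initial subset and $S$ the current one. The key observation is that a walk of $m-1$ steps ends at $x$ with probability at least
$$\frac{d(x,\operatorname{span}S)^2}{\operatorname{err}(S)+2\operatorname{err}(S_0)/(m-1)} .$$
This holds however small $\operatorname{err}(S)$ is. The denominator is linear in the two errors, so we can take expectations directly.

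- We prove Theorems 5 and 6 of [6] as Theorems 4 and 6 below, using only textbook linear algebra and probability.
- The walks need only $k+1$ steps, against order $k\log^2(k/\epsilon)/(\epsilon^2\log(8/\epsilon))$ in [6]. The guarantee holds even for a subspace of dimension at most $k$ inside the span of the output.
- The first pass performs exact volume sampling. Its memory depends neither on $n$ nor on a condition number.

**A misprint in the original statement.** Theorem 6 of [6] prints the number of rounds as $l=\log(2/\epsilon)/\log(8/\epsilon)$, which is less than $1$. It is derived from Theorem 5 of [6], where the first logarithm contains a further factor of order $k$. That factor accounts for the stated size $O(k\log k/\epsilon)$, and we restore it. A correction is necessary: Proposition 8 shows that the claim is false for $l=1$.

The whole proof is in Section 4, and Section 5 contains two supplements that it does not use. We do not treat the extensions in [6] to outliers and to $p>2$. We prove the running time stated in its Theorem 6, which concerns the MCMC procedure, and make no claim about the total time quoted in its abstract.

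## 2 Previous work

We group earlier results by the part of the argument they relate to.

### 2.1 Subset selection

Frieze, Kannan and Vempala [13] obtain additive error by squared-length sampling. Their variance argument needs only lower bounds on the sampling probabilities. Deshpande, Rademacher, Vempala and Wang [9] apply it to residuals, and also prove the factor $k+1$ for volume sampling. Lemma 2 and Proposition 3 are their arguments, except that Lemma 2 allows dependent draws. Deshpande and Vempala [10] combine the two kinds of sampling to get relative error.

Guruswami and Sinop [14] show that a volume sample of $O(k/\epsilon)$ points suffices. Epperly [12] gives nearly optimal bounds for exact adaptive sampling of one point at a time, in the form of randomly pivoted Cholesky.

### 2.2 Streaming and sketching

Cohen, Musco and Musco [5] achieve subset selection in a single pass, with high probability, by a different algorithm. It uses ridge leverage scores, deterministic sketching and matrix concentration. Mahabadi, Razenshteyn, Woodruff and Zhou [17] simulate adaptive sampling in one pass but return noisy copies of the points.

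Deshpande and Rademacher [8] compute the marginals of volume sampling from characteristic polynomials, and we use their formula. With the embedding of [16], they also obtain a one-pass approximate sampler whose memory grows with $n$.

The reweighting step in Proposition 5 is a randomized Carathéodory reduction, as in the cube method of Deville and Tillé [11] and its sequential form [4]. Maalouf, Jubran and Feldman [15] apply Carathéodory reduction to the matrices $xx^\top$. We have not seen independent copies of this reduction combined to give exact volume sampling.

### 2.3 MCMC sampling

The proposal distribution and the total variation analysis in [6] follow the work of Bachem, Lucic, Hassani and Krause [2] on $k$-means seeding. The sequel [7] uses the same analysis to get additive error for general $p$.

The minorization inside Lemma 1 is classical; see Mengersen and Tweedie [18]. The closest argument to ours that we know is that of Shah, Agrawal and Jaiswal [19] for $k$-means seeding. They analyse truncated rejection sampling as a mixture of the target with the uniform distribution. Our contribution is to put the minorization in the linear form above and insert it directly into the variance bound.

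## 3 Background

We count arithmetic operations on real numbers, and treat repeated data points as distinct. We assume that $\mathcal X$ has rank at least $k$, so that volume sampling is defined. Otherwise a basis, collected greedily in one pass, has zero error.

Let $\operatorname{err}^{(k)}(S)$ be the least error of a subspace of $\operatorname{span}S$ of dimension at most $k$. Then $\operatorname{err}(S)\le\operatorname{err}^{(k)}(S)$, with equality if $|S|\le k$.

**Volumes.** For a tuple or set $Y$ of points, let $G(Y)$ be its Gram determinant, and let $Q_Y$ be the orthogonal projection onto $(\operatorname{span}Y)^\perp$. The base-times-height formula reads
$$G(Y,x)=G(Y)\,d(x,\operatorname{span}Y)^2=G(Y)\operatorname{tr}(Q_Yxx^\top). \tag{1}$$
Let $C=\sum_{x\in\mathcal X}xx^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $e_j(C)$ be their $j$-th elementary symmetric polynomial. The Cauchy–Binet formula and the singular value decomposition give
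$$\sum_{T\subseteq\mathcal X,\ |T|=j}G(T)=e_j(C),\qquad \mathrm{OPT}=\sum_{i>k}\lambda_i. \tag{2}$$

**Volume sampling.** This is the distribution $\pi(S)=G(S)/e_k(C)$ on $k$-subsets of $\mathcal X$. A sampler is *$\alpha$-approximate* if it picks each $k$-subset $S$ with probability at most $\alpha\pi(S)$.

## 4 Two-pass subspace approximation by MCMC sampling

We first restate the algorithm of [6] for squared distances.

> **Algorithm 1** (parameters $t,l,m$)
>
> 1. Pick a *pivot* $S_0$ of $k$ points by $\alpha$-approximate volume sampling. If $\operatorname{err}(S_0)=0$, output $S_0$. Otherwise define
> $$q(x)=\frac{d(x,\operatorname{span}S_0)^2}{2\operatorname{err}(S_0)}+\frac1{2n}.$$
> 2. For $i=1,\dots,l$, put $f(x)=d(x,\operatorname{span}S_{i-1})^2$ and run $t$ walks of $m-1$ steps each.
>    - A step from $x$ draws $y\sim q$ and $u\sim\mathrm{Unif}(0,1)$. It moves to $y$ if $u\,f(x)q(y)\le f(y)q(x)$, and otherwise stays at $x$.
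>    - Add the $t$ endpoints to $S_{i-1}$ to form $S_i$.
> 3. Output $S_l$.

The first walk of a round starts at a draw from $q$. In the text of [6] the later walks start at fresh draws, while in its pseudocode each starts where the previous one ended. Our proof covers both versions.

### 4.1 Expected error after one round of MCMC sampling

Lemma 1 bounds the distribution of an endpoint from below. Lemma 2 shows that a lower bound is all we need.

**Lemma 1.** *Let $S\supseteq S_0$ be the current subset, with $\operatorname{err}(S_0)>0$ and $m\ge2$. From any starting distribution, the law $\mu$ of the endpoint of a walk satisfies*
$$\mu(x)\ge\frac{d(x,\operatorname{span}S)^2}{D}\quad\text{for all }x\in\mathcal X,\qquad\text{where } D=\operatorname{err}(S)+\frac{2\operatorname{err}(S_0)}{m-1}.$$

*Proof.* We may assume $\operatorname{err}(S)>0$. Put
$$p(x)=\frac{d(x,\operatorname{span}S)^2}{\operatorname{err}(S)},\qquad\theta=\frac{\operatorname{err}(S)}{2\operatorname{err}(S_0)}\le\frac12 .$$
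Since $S\supseteq S_0$, we have $q\ge\theta p$ pointwise. A step from $x$ proposes and accepts $y$ with probability
$$\min\Big\{q(y),\ p(y)\frac{q(x)}{p(x)}\Big\}\ \ge\ \theta p(y),$$
where the second term is read as $\infty$ if $p(x)=0$. The left side multiplied by $p(x)$ is symmetric in $x$ and $y$, so $p$ is stationary.

Suppose the current law is $(1-\delta)p$ plus a nonnegative remainder of mass $\delta$. Initially this holds with $\delta=1$. A step preserves the first part and sends the remainder to a measure that is at least $\delta\theta p$. So after the step the same description holds with $(1-\theta)\delta$ in place of $\delta$. After $m-1$ steps,
$$\delta=(1-\theta)^{m-1}\le\frac1{1+(m-1)\theta},\qquad\text{and hence}\qquad \mu\ge\frac{(m-1)\theta}{1+(m-1)\theta}\,p=\frac{\operatorname{err}(S)}{D}\,p .\qquad\blacksquare$$

**Lemma 2** (after [13, 9]). *Fix $S\subseteq\mathcal X$ and $D>0$. Let $y_1,\dots,y_t$ be random points of $\mathcal X$. Suppose that the law $\mu_j$ of $y_j$ given $y_1,\dots,y_{j-1}$ always satisfies $\mu_j(x)\ge d(x,\operatorname{span}S)^2/D$ for all $x$. Then*
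$$\mathbb E\operatorname{err}^{(k)}(S\cup\{y_1,\dots,y_t\})\le\mathrm{OPT}+\frac{kD}{t}.$$

*Proof.* Let $A$ be the $n\times d$ matrix whose rows are the points. Let the columns of $U\in\mathbb R^{n\times k}$ be its top $k$ left singular vectors, and let $u_x^\top$ be the row of $U$ indexed by $x$. Then $\sum_x\|u_x\|^2=k$ and $\|A-UU^\top A\|_F^2=\mathrm{OPT}$.

Write $r_x=Q_Sx$ and define
$$M=\sum_xu_xr_x^\top,\qquad M_j=\frac{u_{y_j}r_{y_j}^\top}{\mu_j(y_j)},\qquad B=U^\top A+\frac1t\sum_{j=1}^t(M_j-M).$$
The rows of $U^\top A-M=\sum_xu_x(x-r_x)^\top$ lie in $\operatorname{span}S$. Hence the $k$ rows of $B$ lie in the span of $S\cup\{y_1,\dots,y_t\}$. By Pythagoras' theorem,
$$\operatorname{err}^{(k)}(S\cup\{y_1,\dots,y_t\})\le\|A-UB\|_F^2=\mathrm{OPT}+\|B-U^\top A\|_F^2 .$$

By hypothesis $\|r_x\|^2\le D\mu_j(x)$. So, given $y_1,\dots,y_{j-1}$, the matrix $M_j$ has mean $M$, and $\|M_j\|_F^2$ has mean
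$$\sum_{x:\,r_x\ne0}\frac{\|u_x\|^2\|r_x\|^2}{\mu_j(x)}\le kD .$$
The differences $M_j-M$ are therefore uncorrelated, and $\mathbb E\|B-U^\top A\|_F^2\le kD/t$. $\blacksquare$

### 4.2 Near-optimal subset selection in two passes

We need the usual bound on the error of the pivot.

**Proposition 3** ([9]). *An $\alpha$-approximate volume sample satisfies $\mathbb E\operatorname{err}(S_0)\le\alpha(k+1)\,\mathrm{OPT}$.*

*Proof.* By (1) and (2), $\sum_{|S|=k}G(S)\operatorname{err}(S)=(k+1)e_{k+1}(C)$. In each monomial of $e_{k+1}(C)$ the largest index exceeds $k$. Splitting off that factor gives $e_{k+1}(C)\le e_k(C)\,\mathrm{OPT}$. Now multiply by $\alpha/e_k(C)$. $\blacksquare$

As in the proofs of [6], the expectations below include the choice of the pivot.

**Theorem 4.** *Let $\epsilon\in(0,1)$ and $\beta\ge\alpha(k+1)$. Run Algorithm 1 with integers*
$$t\ge\frac{8k}{\epsilon},\qquad l\ge\frac{\log(2\beta/\epsilon)}{\log(8/\epsilon)},\qquad m\ge1+\beta .$$
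*Then $\mathbb E\operatorname{err}(S_l)\le\mathbb E\operatorname{err}^{(k)}(S_l)\le(1+\epsilon)\,\mathrm{OPT}$.*

*Proof.* If $\mathrm{OPT}=0$, Proposition 3 shows that the algorithm outputs $S_0$ with zero error. Otherwise $\operatorname{err}(S_0)\ge\mathrm{OPT}>0$ always.

Put $E_i=\mathbb E\operatorname{err}^{(k)}(S_i)$ and $\rho=\epsilon/8\ge k/t$. Proposition 3 gives $E_0\le\beta\,\mathrm{OPT}$. Apply Lemmas 1 and 2 conditionally on the history before round $i$, and then average:
$$E_i\le\mathrm{OPT}+\rho\Big(E_{i-1}+\frac{2E_0}{m-1}\Big)\le(1+2\rho)\,\mathrm{OPT}+\rho E_{i-1}.$$
Iterating this and using $\rho^l\beta\le\epsilon/2$, we get
$$E_l\le\Big(\frac{1+2\rho}{1-\rho}+\rho^l\beta\Big)\mathrm{OPT}\le\Big(1+\frac{3\epsilon}7+\frac\epsilon2\Big)\mathrm{OPT}\le(1+\epsilon)\,\mathrm{OPT}.\qquad\blacksquare$$

It remains to pick the pivot in one pass.

**Proposition 5.** *Exact volume sampling can be done in one pass, with memory $\operatorname{poly}(d)$ and time $n\cdot\operatorname{poly}(d)$.*

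*Proof.* Discard zero points, and let $N=d(d+1)/2$. We first construct random weights $w\ge0$, supported on at most $N$ points, such that
$$\sum_xw(x)\,xx^\top=C\quad\text{always},\qquad\mathbb E\,w(x)=1\quad\text{for every }x. \tag{3}$$

Store each arriving point with weight $1$. Whenever $N+1$ points are stored, their symmetric matrices satisfy a nontrivial relation $\sum_xc(x)xx^\top=0$. Taking traces shows that $c$ has entries of both signs. Let $a,b>0$ be maximal with $w+ac\ge0$ and $w-bc\ge0$. Replace $w$ by $w+ac$ with probability $b/(a+b)$, and by $w-bc$ otherwise. At least one weight becomes zero, and we drop all such points. This update preserves $\sum_xw(x)xx^\top$ and has mean zero, which proves (3).

Run $k$ independent copies $w_1,\dots,w_k$ during the same pass. Afterwards, pick a tuple of stored points with probability
$$\frac{w_1(y_1)\cdots w_k(y_k)\,G(y_1,\dots,y_k)}{k!\,e_k(C)}. \tag{4}$$
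By (1), $G$ is linear in each matrix $y_jy_j^\top$. So by (3), a sum over $y_j\in\mathcal X$ is unchanged when $w_j$ is replaced by $1$. Together with (2), this shows that (4) sums to $1$. Averaging (4) over the independent weights gives $G(y_1,\dots,y_k)/(k!\,e_k(C))$. Thus $\{y_1,\dots,y_k\}$ has law $\pi$.

To draw from (4) efficiently, choose one coordinate at a time, as in [8]. For a prefix $Y=(y_1,\dots,y_j)$ we have $G(y_1,\dots,y_k)=G(Y)\,G(Q_Yy_{j+1},\dots,Q_Yy_k)$. The same summation therefore shows that the probability of $Y$ is proportional to
$$w_1(y_1)\cdots w_j(y_j)\,G(Y)\,e_{k-j}(Q_YCQ_Y).$$
The last factor is, up to sign, a coefficient of a characteristic polynomial. Each coordinate has at most $N$ candidates, so the draw takes time $\operatorname{poly}(d)$. $\blacksquare$

**Theorem 6** (main theorem). *Let $k\ge1$ and $\epsilon\in(0,1)$. Algorithm 1 with $\alpha=1$ runs in two passes, one for the pivot and one for the MCMC procedure. For all integers*
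$$t\ge\frac{8k}\epsilon,\qquad l\ge\frac{\log(2(k+1)/\epsilon)}{\log(8/\epsilon)},\qquad m\ge k+2,$$
*it outputs at most $k+tl$ points, and*
$$\mathbb E\operatorname{err}(S_l)\le\mathbb E\operatorname{err}^{(k)}(S_l)\le(1+\epsilon)\,\mathrm{OPT}.$$
*The walks take time $O(dt^2l^2m)$. With the smallest admissible parameters, the output has $O(k\log(k+1)/\epsilon)$ points and this time is $d\cdot\operatorname{poly}(k/\epsilon)$.*

*Proof.* Proposition 5 provides the first pass, and Theorem 4 with $\beta=k+1$ gives the error bound.

The walks use at most $tlm$ independent draws from $q$. We collect them in parallel in the second pass by reservoir sampling. For each draw, a fair coin chooses between the weights $d(x,\operatorname{span}S_0)^2$ and the weights $1$. We hold one point, and an arriving point of positive weight replaces it with probability equal to its weight divided by the total weight so far. These probabilities telescope, so the final point has law $q$. The same pass computes $n$ and $\operatorname{err}(S_0)$, which lets us evaluate $q$.

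The walks now involve only stored points. If we maintain an orthonormal basis of the current span, each step and each basis update costs $O(d(k+tl))$. This gives the time bound. Finally, the lower bound on $l$ equals $1+\log((k+1)/4)/\log(8/\epsilon)$, which is $O(\log(k+1))$. $\blacksquare$

These theorems cover every walk length allowed in [6]. Indeed, $\log(8/\epsilon)\le3\log(2/\epsilon)$, so the thresholds for $m$ in Theorems 5 and 6 of [6] are at least $1+29\alpha k$ and $1+29k$, respectively.

## 5 Remarks on memory and on the number of rounds

### 5.1 Memory linear in the dimension

Theorem 6 of [6] states no memory bound. A Gaussian sketch, used in the manner of [8, 16], makes our memory linear in $d$.

**Proposition 7.** *For $\alpha=(k+2)/(k+1)$, $\alpha$-approximate volume sampling can be done in one pass, with memory $d\cdot\operatorname{poly}(k)$ and time $nd\cdot\operatorname{poly}(k)$.*

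*Proof.* Let $\Gamma$ be an $s\times d$ matrix of independent standard Gaussians, where $s=4k^2+9k+3$. Apply Proposition 5 to the points $\Gamma x$, keeping $x$ alongside each stored image. Linearly dependent sets are never selected, so we consider only independent $k$-sets.

By rotational invariance and (1), each ratio $R_S=G(\Gamma S)/G(S)$ is distributed as a product $R$ of independent variables $\chi^2_\nu$, for $\nu=s-k+1,\dots,s$. Convexity of $1/z$ and the Cauchy–Schwarz inequality give
$$\frac{\Pr(S)}{\pi(S)}=\mathbb E\,\frac{R_S}{\sum_T\pi(T)R_T}\le\sum_T\pi(T)\,\mathbb E\,\frac{R_S}{R_T}\le\sqrt{\mathbb E R^2\;\mathbb E R^{-2}} .$$
The moments of $\chi^2_\nu$ of orders $2$ and $-2$ are $\nu(\nu+2)$ and $1/((\nu-2)(\nu-4))$. Their product is at most $(\nu/(\nu-4))^2$. Since $\nu-4\ge4k(k+2)$, the right side above is at most
$$\Big(1+\frac1{k(k+2)}\Big)^k\le e^{1/(k+2)}\le\frac{k+2}{k+1}.\qquad\blacksquare$$

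Now apply Theorem 4 with $\beta=k+2$ and the smallest admissible parameters. This gives the guarantee of Theorem 6 with total memory $d\cdot\operatorname{poly}(k/\epsilon)$.

### 5.2 One round does not suffice

**Proposition 8.** *Fix $\epsilon\in(0,1)$ and $\alpha\ge1$. There are $k$ and $\mathcal X$ for which Algorithm 1 with $t=\lceil8k/\epsilon\rceil$ and $l=1$ has $\mathbb E\operatorname{err}(S_1)>(1+\epsilon)\,\mathrm{OPT}$ for all sufficiently large $m$.*

*Proof.* For $0<\tau<1$, an *$(r,\tau)$-block* is a set of $r+1$ points with Gram matrix $I-\frac{1-\tau}{r+1}\mathbf 1\mathbf 1^\top$. This matrix has eigenvalue $1$ with multiplicity $r$, and one eigenvalue $\tau$. Its principal minors of order $r$ equal $(1+r\tau)/(r+1)$. By (1), each point has squared distance $(r+1)\tau/(1+r\tau)$ from the span of the others.

Let $k=2h$. Place one large $(h,\sqrt h\,\sigma)$-block and $h$ small $(1,\sigma)$-blocks in mutually orthogonal subspaces. For small $\sigma$ we have $\mathrm{OPT}=(h+\sqrt h)\sigma$.

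A $k$-subset either contains a whole block or omits exactly one point from each block. As $\sigma\to0$, its Gram determinant tends to $0$ in the first case and to a positive limit in the second. So $S_0$ is of the second kind with probability tending to $1$. The omitted points then have squared distance $(1+o(1))(h+1)\sqrt h\,\sigma$ in the large block and $(2+o(1))\sigma$ in each small block.

By Lemma 1, as $m\to\infty$ the law of each endpoint becomes proportional to these squared distances. Letting $m\to\infty$ and then $\sigma\to0$, the expected number of small blocks that the round completes is at most $2t/\sqrt h$. Every other small block keeps its error. In this limit,
$$\frac{\mathbb E\operatorname{err}(S_1)}{\mathrm{OPT}}\ge\frac{2\,(h-2t/\sqrt h)}{h+\sqrt h}.$$
Since $t=\lceil16h/\epsilon\rceil$, the right side tends to $2>1+\epsilon$ as $h\to\infty$. $\blacksquare$

## 6 Conclusion

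The two-pass guarantee of Deshpande and Pratap does not require the walks to come close to their stationary distribution. It is enough that each point is drawn with sufficiently large probability, and the available lower bound leads to a linear recurrence for the expected error. This removes the comparison with exact adaptive sampling and makes the walk length independent of $\epsilon$. Lemma 1 holds with the same proof for $p$-th powers of distances, while Lemma 2 is specific to $p=2$.
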